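# A SHORT PROOF OF THE WANG–HUANG–WEN EXISTENCE THEOREM FOR OPTIMAL CONTROL PROBLEMS GOVERNED BY QUASI-VARIATIONAL INEQUALITIES IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang, Huang and Wen on the existence of optimal controls for quasi-variational inequalities in reflexive Banach spaces. The theorem concerns a bounded pseudo-monotone operator with nonempty closed convex values, Mosco-continuous closed convex constraint sets containing the origin, a strongly continuous control operator and a weakly lower semicontinuous cost, under a coercivity condition. One lemma on test points gives both the existence of states and the passage to the limit along a minimizing sequence. No Galerkin approximation is used, and the original assumption of upper semicontinuity on finite-dimensional subspaces is not needed. As an application, we recover the solvability theorem of the same authors for coercive operators that satisfy this assumption but need not be bounded.

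*Mathematics Subject Classification*: 49J40, 47J20, 49J27.

*Key words and phrases*: Optimal control, Existence, Quasi-variational inequality, Pseudo-monotone mapping, Mosco-convergence.

## 1. INTRODUCTION

Control problems in which the state solves a variational inequality have a large literature (see, for example, [1-5]). When the control is an obstacle, it moves the constraint set as well as the data.

An abstract model of this situation, due to Wang et al. [5], is the problem

$$\min J(w,u)\quad\text{subject to } w\in U \text{ and } u\in S(w).\tag{1.1}$$

Here $S(w)$ consists of those $u\in K(w)$ for which some $u^*\in A(u)$ satisfies

$$\langle u^*+B(w),v-u\rangle\ge 0,\quad\forall\, v\in K(w),\tag{1.2}$$

$W$ and $X$ are reflexive Banach spaces, $U\subset W$, and $K:U\to2^X$, $A:K(U)\to2^{X^*}$, $B:U\to X^*$, $J:U\times K(U)\to\mathbf R$ are given. If $(w_0,u_0)$ solves (1.1), we call $w_0$ an optimal control. Zhou et al. [4] had treated single-valued operators on a fixed cone. The main result of [5], its Theorem 2.2, gives an optimal control when $A$ is bounded and pseudo-monotone, under the further conditions recalled in Theorem 2.2 and Remark 2.2 below.

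Pseudo-monotone operators were introduced by Brezis [6]. Brezis et al. [7] obtained solutions by solving finite-dimensional problems and passing to the limit with the finite intersection property. Browder and Hess [8] and Kien et al. [9] studied set-valued operators. Wang et al. [5] used this Galerkin scheme, with a finite-dimensional existence theorem from [9] and Kneser's minimax theorem [11], and then carried out a second limit argument for the controls. The most economical treatment we know is that of Kanzow and Steck [10] for bounded single-valued operators. They prove continuity on finite-dimensional subspaces, quote the theorem of [7], and give a separate argument for stability under Mosco-convergence. Fan's minimax inequality [12] would avoid the Galerkin scheme if $x\mapsto\langle A(x),x-v\rangle$ were weakly lower semicontinuous, but Steck [13] showed that this fails even for the $p$-Laplacian.

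In this paper we show that a substitute for lower semicontinuity holds for every bounded pseudo-monotone operator with nonempty closed convex values. If $u$ is not a solution, then one test point violates the inequality uniformly on a weak neighborhood of $u$, relative to any given bounded set (Lemma 2.3). The existence of states then follows directly from Brouwer's theorem, and the limit of a minimizing sequence is admissible by the same lemma. Apart from Brouwer's theorem, we use only separation in $\mathbf R^m$ and standard facts on weak compactness.

We have not found Lemma 2.3 in the literature, but the devices around it are classical. Moving the test point towards $u$ goes back to Minty [14], and test points on a segment also occur in the hypotheses of [7]. The conclusion of the lemma is a uniform form of Tian's transfer lower semicontinuity [15]. The partition of unity argument is Browder's [16], and Lemma 2.2 is a special case of the minimax theorem, which we prove directly.

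## 2. Existence Results for Optimal Control Problems with Bounded Pseudo-monotone Operators

In what follows, $W$ and $X$ are real reflexive Banach spaces, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. We fix $D\subset X$ and a mapping $A:D\to2^{X^*}$ with nonempty, bounded, closed and convex values. For a convex set $C\subset D$ and $b\in X^*$, we say that $u\in C$ *solves* $\mathrm{VI}(C,b)$ if there is $u^*\in A(u)$ with

$$\langle u^*+b,u-v\rangle\le0,\quad\forall\, v\in C.\tag{2.1}$$

Thus, for $D=K(U)$, the set $S(w)$ is the solution set of $\mathrm{VI}(K(w),B(w))$. The following definitions are those of [5].

**Definition 2.1.** The mapping $A$ is called

(1) *bounded* if it maps bounded subsets of $D$ to bounded sets;

(2) *pseudo-monotone* if, whenever $x_n\in D$, $x_n\rightharpoonup u\in D$, $x_n^*\in A(x_n)$ and $\limsup_n\langle x_n^*,x_n-u\rangle\le0$, each $v\in D$ admits $u^*\in A(u)$ with

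$$\langle u^*,u-v\rangle\le\liminf_{n\to\infty}\langle x_n^*,x_n-v\rangle .$$

**Definition 2.2.** A mapping $B:U\to X^*$ is *strongly continuous* if $w_n\rightharpoonup w$ in $U$ implies $B(w_n)\to B(w)$. Sets $C_n\subset X$ *Mosco-converge* to $C$ if

(i) $u_n\in C_n$ and $u_n\rightharpoonup u$ imply $u\in C$;

(ii) each $v\in C$ is the strong limit of points $v_n\in C_n$, defined for large $n$.

We use the Eberlein–Šmulian theorem in the following standard form.

**Lemma 2.1.** ([17], [18, Section 2.8]). *Let $E$ be a bounded subset of a reflexive Banach space. Every sequence in $E$ has a weakly convergent subsequence. The weak closure of $E$ is weakly compact, and each of its points is the weak limit of a sequence in $E$.*

**Lemma 2.2.** *Let $C\subset D$ be convex. If $u\in C$ does not solve $\mathrm{VI}(C,b)$, then there is $z\in C$ such that $\langle u^*+b,u-z\rangle>0$ for all $u^*\in A(u)$.*

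*Proof.* The weakly open sets $\{u^*:\langle u^*+b,u-v\rangle>0\}$, $v\in C$, cover the weakly compact set $A(u)$. Let $v_1,\dots,v_m$ give a finite subcover. Then the compact convex set

$$\big\{(\langle u^*+b,u-v_i\rangle)_{i=1}^m: u^*\in A(u)\big\}\subset\mathbf R^m$$

misses the cone $(-\infty,0]^m$. Strict separation gives $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\langle u^*+b,u-v_i\rangle>0$ for all $u^*\in A(u)$. Take $z=\sum\lambda_iv_i$. ■

**Lemma 2.3.** *Let $A$ be bounded and pseudo-monotone, $C\subset D$ convex and $M\subset D$ bounded. If $u\in C$ does not solve $\mathrm{VI}(C,b)$, then there are $v\in C$, $\varepsilon>0$ and a weakly open set $N\ni u$ such that*

$$\langle x^*+b,x-v\rangle>\varepsilon,\quad\forall\, x\in N\cap M,\ x^*\in A(x).\tag{2.2}$$

*Proof.* Take $z$ from Lemma 2.2. Let $Z$ be the weak closure in $X\times\mathbf R^2$ of the bounded set

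$$\big\{(x,\ \langle x^*+b,x-u\rangle,\ \langle x^*+b,x-z\rangle): x\in M,\ x^*\in A(x)\big\}.$$

Then $Z$ is weakly compact, and

$$(u,\alpha,\beta)\in Z\ \text{ and }\ \alpha\le0\quad\Longrightarrow\quad\alpha=0\ \text{ and }\ \beta>0.\tag{2.3}$$

Indeed, Lemma 2.1 gives $x_n\in M$ and $x_n^*\in A(x_n)$ with $x_n\rightharpoonup u$, $\langle x_n^*,x_n-u\rangle\to\alpha\le 0$ and $\langle x_n^*+b,x_n-z\rangle\to\beta$. Pseudo-monotonicity with the test point $u$ gives $\alpha\ge0$. With the test point $z$ it gives $u^*\in A(u)$ such that $\beta\ge\langle u^*+b,u-z\rangle>0$.

For $k=1,2,\dots$, put

$$F_k=\{x\in X:(x,\alpha,\beta)\in Z\text{ for some }\alpha,\beta\text{ with }k\alpha+\beta\le1/k\}.$$

This set is the projection of a weakly compact set, so it is weakly closed. Suppose that $u\in F_k$ for every $k$, with corresponding numbers $\alpha_k,\beta_k$. These numbers are bounded, and $\alpha_k\ge0$ by (2.3). Hence $\beta_k\le1/k$ and $\alpha_k\to0$. A cluster point gives $(u,0,\beta)\in Z$ with $\beta\le0$, contrary to (2.3).

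So we can fix $k$ with $u\notin F_k$. Put $N=X\setminus F_k$ and $v=(ku+z)/(k+1)\in C$. For $x\in N\cap M$ and $x^*\in A(x)$,

$$(k+1)\langle x^*+b,x-v\rangle=k\langle x^*+b,x-u\rangle+\langle x^*+b,x-z\rangle>1/k .$$

This is (2.2) with $\varepsilon=1/(k(k+1))$. ■

**Remark 2.1.** By (2.3), the compact planar set $\{(\alpha,\beta):(u,\alpha,\beta)\in Z\}$ lies in the half-plane $\alpha\ge0$ and can meet the vertical axis only above the origin. It therefore lies strictly on one side of a slightly tilted axis. Tilting the axis corresponds to moving the test point slightly from $u$ towards $z$.

**Theorem 2.1.** *Let $A$ be bounded and pseudo-monotone, $b\in X^*$, and $C\subset D$ nonempty, closed and convex. Assume either that $C$ is bounded, or that $0\in C$ and the set*

$$\{x\in C:\langle x^*+b,x\rangle\le0\text{ for some }x^*\in A(x)\}\tag{2.4}$$

*is bounded. Then $\mathrm{VI}(C,b)$ has a solution.*

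*Proof.* Let $C$ be bounded, hence weakly compact, and suppose that there is no solution. By Lemma 2.3 with $M=C$, there are weakly open sets $N_1,\dots,N_m$ covering $C$ and points $v_1,\dots,v_m\in C$ such that $\langle x^*+b,x-v_i\rangle>0$ for all $x\in N_i\cap C$ and $x^*\in A(x)$. On the polytope $P=\operatorname{conv}\{v_1,\dots,v_m\}\subset C$, choose a continuous partition of unity $\varphi_1,\dots,\varphi_m$ with $\varphi_i=0$ outside $N_i$. Brouwer's theorem gives $x\in P$ with $x=\sum\varphi_i(x)v_i$. For any $x^*\in A(x)$ we obtain the contradiction

$$0=\sum_{i=1}^m\varphi_i(x)\langle x^*+b,x-v_i\rangle>0 .$$

In the second case, choose $R>0$ such that the set (2.4) lies in the open ball of radius $R$, and put $C_R=\{x\in C:\|x\|\le R\}$. Let $u$ solve $\mathrm{VI}(C_R,b)$, with corresponding $u^*$. The test point $0$ shows that $\|u\|<R$. For any $v\in C$ we then have $u+t(v-u)\in C_R$ for small $t>0$, and this test point gives (2.1). ■

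**Theorem 2.2.** *Let $U\subset W$ be nonempty, closed and convex, and let $K:U\to2^X$ have closed convex values containing $0$. Let $A:K(U)\to2^{X^*}$ be bounded and pseudo-monotone with nonempty closed convex values, $B:U\to X^*$ strongly continuous, and $J:U\times K(U)\to\mathbf R$ weakly lower semicontinuous. Assume that*

(i) *$\inf_{u^*\in A(u)}\langle u^*+B(w),u\rangle\to+\infty$ as $\|(w,u)\|\to\infty$ with $w\in U$, $u\in K(w)$;*

(ii) *$K(w_n)$ Mosco-converges to $K(w)$ whenever $w_n\rightharpoonup w$ in $U$.*

*Then $S(w)\ne\emptyset$ for every $w\in U$, and the problem (1.1) has an optimal control.*

*Proof.* By (i), the set

$$\Lambda=\{(w,u):w\in U,\ u\in K(w),\ \langle u^*+B(w),u\rangle\le0\text{ for some }u^*\in A(u)\}$$

is bounded. Hence $S(w)\neq\emptyset$ for every $w\in U$, by Theorem 2.1. Taking $v=0$ in (1.2) shows that every admissible pair lies in $\Lambda$. So there is a minimizing sequence $(w_n,u_n)$ with $w_n\rightharpoonup w_0\in U$ and $u_n\rightharpoonup u_0$. By (ii), $u_0\in K(w_0)$.

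Suppose that $u_0\notin S(w_0)$. Lemma 2.3 with $C=K(w_0)$, $b=B(w_0)$ and $M=\{u_n:n\ge1\}$ gives $v$, $\varepsilon$ and $N\ni u_0$. Choose $v_n\in K(w_n)$ with $v_n\to v$, and let $u_n^*\in A(u_n)$ correspond to $u_n$ in (1.2). For large $n$ we have $u_n\in N$, and so

$$\begin{aligned}\varepsilon&<\langle u_n^*+B(w_0),u_n-v\rangle\\&=\langle u_n^*+B(w_n),u_n-v_n\rangle+\langle u_n^*+B(w_n),v_n-v\rangle+\langle B(w_0)-B(w_n),u_n-v\rangle .\end{aligned}$$

The first term is nonpositive by (1.2). The other two tend to $0$, because $\{u_n\}$ and $\{u_n^*\}$ are bounded, $v_n\to v$ and $B(w_n)\to B(w_0)$. This contradiction shows that $u_0\in S(w_0)$. Finally, $J(w_0,u_0)\le\liminf_nJ(w_n,u_n)$, so $(w_0,u_0)$ solves (1.1). ■

**Remark 2.2.** Theorem 2.2 contains Theorem 2.2 of [5], where nonemptiness of the values of $A$ is tacit. That theorem assumes in addition that $A$ is upper semicontinuous on finite-dimensional subspaces, with the weak star topology on $X^*$. The proof is simplified in three ways.

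(i) No finite-dimensional variational inequality is solved. The continuity on subspaces, the finite-dimensional existence theorem and the Galerkin limit, on which [5] and the approach of [7, 10] depend, are all absent.

(ii) Pseudo-monotonicity is invoked only in (2.3), instead of in separate limit arguments for existence and for stability.

(iii) One separation in $\mathbf R^m$ replaces the three applications of Kneser's theorem in [5].

**Remark 2.3.** Condition (i), which is taken from [5], forces $U$ to be bounded, as one sees by putting $u=0$. The proof uses it only to ensure that $\{u:(w,u)\in\Lambda\}$ is bounded for each $w$ and that some minimizing sequence is bounded. With these two assumptions in place of (i), Theorem 2.2 also holds for unbounded $U$.

## 3. The Existence Result for an Unbounded Operator

Theorem 2.1 of [5] asserts the solvability of (1.2) for a fixed control without assuming that $A$ is bounded. That case is not needed for Theorem 2.2, but it follows quickly from Section 2. Here we do use the classical finite intersection argument of [5, 7].

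**Theorem 3.1.** *Let $C\subset X$ be closed and convex with $0\in C$, and let $b\in X^*$. Let $A:C\to2^{X^*}$ be pseudo-monotone with nonempty closed convex values. If $A$ is bounded on the convex hull of each finite subset of $C$ and the set (2.4) is bounded, then $\mathrm{VI}(C,b)$ has a solution.*

*Proof.* The last paragraph of the proof of Theorem 2.1 does not use the boundedness of $A$, so we may assume that $C$ is bounded. Suppose that there is no solution. For each $u\in C$, take $z_u$ from Lemma 2.2 and put

$$E_u=\{x\in C:\text{some }x^*\in A(x)\text{ satisfies }\langle x^*+b,x-u\rangle\le0\text{ and }\langle x^*+b,x-z_u\rangle\le0\}.$$

If $u$ were in the weak closure of $E_u$, Lemma 2.1 would give a sequence in $E_u$ converging weakly to $u$. Pseudo-monotonicity would then give $u^*\in A(u)$ with $\langle u^*+b,u-z_u\rangle\le0$, contrary to the choice of $z_u$. Thus the weak closures of the sets $E_u$ have no common point. Since $C$ is weakly compact, $E_{u_1}\cap\dots\cap E_{u_m}=\emptyset$ for some $u_1,\dots,u_m\in C$.

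Let $P$ be the convex hull of the points $u_i$ and $z_{u_i}$. The restriction of $A$ to $P$ is bounded and pseudo-monotone, so $\mathrm{VI}(P,b)$ has a solution by Theorem 2.1. This solution belongs to every $E_{u_i}$, a contradiction. ■

**Remark 3.1.** Theorem 3.1 with $C=K(w)$ and $b=B(w)$ contains Theorem 2.1 of [5]. The coercivity condition there makes the set (2.4) bounded. Moreover, the operator there has weakly compact values and is upper semicontinuous on finite-dimensional subspaces, so it maps each polytope in $C$ to a weakly compact, hence bounded, set.
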